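# Following the Experts Year After Year: Consistency–Robustness Tradeoffs for Proportional Planning Under an Online Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Health posts in Ethiopia are planned one year at a time, under uncertain budgets and district quotas, by experts who have their own proposals. For a single year, Choo et al. showed that an algorithm can match the expert's proposal and keep the guarantee of greedy selection. We ask what this promise costs over many years. Suppose a plan must attain a $\rho$ fraction of the optimum of a non-decreasing submodular objective. What fraction $\eta$ of the expert's value must it put at risk?

For deterministic algorithms, we determine $\eta$ exactly for every $\rho\le 1/2$ and every annual district quota. It equals $\rho$ for unit quotas and tends to $\frac12\big(1-\sqrt{(1-2\rho)/(1-\rho)}\big)$ for large ones. The latter is also the exact answer for randomized algorithms when budgets and advice react to past decisions. When they do not react, the cost becomes quadratic: $\rho^2/4\le\eta\le2\rho^2$, and both constants are best possible. Our algorithms are efficient, and our lower bounds are unconditional.

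## 1 Introduction

Ethiopia intends to build or upgrade more than 2,000 comprehensive health posts. Funds are released annually, construction is irreversible, and each district is owed its share at every stage. Choo, Trabelsi et al. [CT+25] model this task as submodular maximization under online budgets and proportional constraints, a problem they call MOPGP.

They offer two guarantees. Over many years, greedy selection is a $1/2$-approximation. Within one year, a learning-augmented algorithm is at least as good as both the greedy selection and the expert's selection. The second guarantee matters for adoption, since a planner who uses the tool loses nothing by it.

These guarantees do not compose. An expert may pass over a good site this year because a post planned for next year will serve the same people. An algorithm that improves each annual proposal can therefore end with half the value of the expert's full plan. This happens to the multi-step heuristic proposed in [CT+25] (Example 2). We study how closely any algorithm can track the expert while still protecting against bad advice.

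**Our contributions.** An algorithm is *$\rho$-robust* if it always attains $\rho$ times the optimum. It is *$(1-\eta)$-consistent* if it always attains $1-\eta$ times the value of the advice.

1. In Section 4.1, we give a deterministic rule whose threshold for overruling the expert tightens each time it is used. It attains the optimal tradeoff for every quota size.
2. In Section 4.2, we find the optimal randomized tradeoff for budgets and advice that react to past decisions. For non-reacting inputs, we achieve $\eta=2\rho^2$ for all $\rho\le1/2$, and $\eta=(1/4+o(1))\rho^2$ as $\rho\to0$.
3. In Section 4.3, we give the lower bounds. Two years already force $\eta\ge\rho^2/4$, so for small $\rho$ a long horizon costs nothing to leading order. At the other end, no $1/2$-robust algorithm is better than $1/2$-consistent, even with randomization and unlimited computation.

## 2 Problem formulation

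**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The objective $f:2^V\to\mathbb R_{\ge0}$ is non-decreasing and submodular, with $f(\emptyset)=0$. We write $f(B\mid S)=f(S\cup B)-f(S)$ and omit braces around singletons.

In MOPGP, the ground set is partitioned into years $V^{(1)},\dots,V^{(h)}$ and also into types $T_1,\dots,T_r$ with target proportions $p_1,\dots,p_r$. A budget $b^{(t)}\in\{0,1,2,\dots\}$ is revealed in year $t$. Each successive unit of budget goes to a type $q$ minimizing (units received so far)$/p_q$, with ties broken by a fixed order $\sigma$. This gives type $q$ a *quota* $x_q^{(t)}$ in year $t$.

A selection is *feasible* if it has exactly $x_q^{(t)}$ elements in each set $V^{(t)}\cap T_q$, and we assume these sets are large enough. These are the $\sigma$-type feasible selections of [CT+25]. Let $\mathrm{OPT}$ be the best one for the realized budgets.

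We call a pair $(t,q)$ with positive quota a *batch*, and $V^{(t)}\cap T_q$ its *menu*. Batches are processed year by year, in any order within a year.

Together with $b^{(t)}$, the algorithm receives *advice* $A^{(t)}\subseteq V^{(t)}$ that meets the year's quotas. It then irrevocably selects $S^{(t)}$. Let $A$ and $S$ be the unions over all years.

**Definition 1 (Robustness and consistency).** An algorithm is $\rho$-robust and $(1-\eta)$-consistent if, on every input,
$$\mathbb E f(S)\ge\rho\,\mathbb E f(\mathrm{OPT})\qquad\text{and}\qquad \mathbb E f(S)\ge(1-\eta)\,\mathbb E f(A).$$
The input is *oblivious* if all budgets and advice are fixed in advance. It is *reactive* if those of year $t$ may depend on the selections of earlier years.

The distinction only matters for randomized algorithms. Consistency is required for all advice, good or bad, as in the single-step guarantee $f(S)\ge f(A)$ of [CT+25].

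Our algorithms do not use $h$, so their guarantees hold at the end of every year. They evaluate $f$ only on elements already offered. Our lower bounds hold even if $f$ and $h$ are known in advance.

**Contextualizing to the Ethiopian setting.** An element is a site together with a construction year, and a type is a district. The objective sums, over the years, the population within two hours of an open post. Reactive inputs model experts and funders who respond to what has been built. Oblivious inputs model a master plan and a funding schedule that are disclosed year by year.

**Example 2.** Two distant villages have populations $\theta<1$ and $1$, counted in year 2 only. District 1 has a site at each village. District 2 has one site, which serves the larger village. The proportions are equal, $\sigma$ favors district 1, and $b^{(1)}=1$. The expert advises the smaller village in year 1.

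If $b^{(2)}=0$, the advice has value $\theta$ and the optimum is $1$. If $b^{(2)}=1$, the advice is optimal, with value $1+\theta$. The heuristic MultistepPlanningWithAdvice of [CT+25] builds at the larger village and ends with value $1$. Letting $\theta\to1$ shows that it is at most $1/2$-consistent.

## 3 Key concepts and related work

**Submodular functions.** Submodularity means that $f(e\mid S)$ does not increase as $S$ grows. We repeatedly use its consequence $f(O)\le f(S)+\sum_{e\in O}f(e\mid S)$.

**Online maximization under matroid constraints.** The quotas form a partition matroid, on which greedy selection is $1/2$-robust [FNW78]. Unit quotas include online submodular welfare. There, Kapralov, Post and Vondrák [KPV13] showed that efficient algorithms cannot beat $1/2$ unless $\mathrm{NP}=\mathrm{RP}$.

The sweeps in Appendix C combine their random drop-out idea with a product set system of the kind used by Feige [Fei98]. Unconditional bounds from coverage instances also appear in random-order models; see [ABHM26] and the work of Udwani and Wajc cited there.

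**Learning-augmented algorithms.** Consistency and robustness are the usual measures for untrusted advice [LV21]. Flipping a coin between the advice and greedy selection gives the baseline $\eta=\rho$.

Following advice unless another option is better by a fixed factor goes back to Mahdian, Nazerzadeh and Saberi [MNS07]. Later tradeoffs cover ad allocation [SE23] and fractional packing with non-linear objectives [TD21]. Trabelsi et al. [TX+26] prove coverage guarantees for a multi-round planner that incorporates qualitative expert guidance.

**Online matching with advice.** The closest results concern vertex-weighted matching, a special case of online submodular welfare. For two stages, Jin and Ma [JM22] found the exact tradeoff $\sqrt{1-\rho}+\sqrt\eta=1$. Example 2 is essentially their hard instance, and Lemma 9 is the inequality behind their curve.

For many stages, Choo, Jin and Shin [CJS25] give a fractional algorithm whose curve has $\rho=\Theta(\eta\log(1/\eta))$ as $\eta\to0$. For integral advice, Theorem 5 improves this to the optimal $\rho=(2-o(1))\sqrt\eta$, with an integral algorithm that handles every submodular objective. At the robust end, the matching algorithms exploit their special structure to exceed $1/2$, and we do not improve on them there.

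## 4 Algorithmic contributions

For $\rho\in(0,1/2]$, define
$$\gamma=\frac{\rho}{1-\rho},\qquad \kappa=1-\sqrt{1-\gamma},\qquad \eta_\infty(\rho)=\frac\kappa2=\frac12\left(1-\sqrt{\frac{1-2\rho}{1-\rho}}\right).$$
Note that $1+1/\gamma=1/\rho$ and $\gamma=2\kappa-\kappa^2$. The appendices contain all proofs.

### 4.1 Deterministic planning with a sliding threshold

Like the single-step algorithm of [CT+25], Algorithm 1 combines part of the advice with greedy choices. It does not try to maximize the current year's gain. Instead, it overrules the expert only as often as robustness requires. For a batch with quota $k$, let
$$\theta_j=\frac{\gamma k-j}{k-j},\qquad j=0,\dots,k-1 .$$
These thresholds are non-increasing and at most $1$.

**Algorithm 1 (SlidingThreshold).** Start with $S=\emptyset$. For each batch, with menu $P$ and quota $k$:

1. Let $R$ be the $k$ advised elements of $P$, and set $j=0$.
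2. Repeat $k$ times:
   - Let $a\in R$ and $z\in P$ maximize $f(\cdot\mid S)$ over their respective sets.
   - If $f(a\mid S)\ge\theta_j f(z\mid S)$, move $a$ from $R$ to $S$.
   - Otherwise, add $z$ to $S$ and increase $j$ by one.

**Theorem 3.** *Let*
$$\eta_k(\rho)=\max_{j\in\mathbb Z,\ 0\le j<\gamma k}\left(\frac{k}{j+1}+\frac{k-j}{\gamma k-j}\right)^{-1}.$$
*Algorithm 1 uses $O(k|P|)$ evaluations of $f$ per batch. It is $\rho$-robust and $(1-\max_k\eta_k(\rho))$-consistent, where $k$ ranges over the quotas of the batches. Moreover, $\eta_1(\rho)=\rho$ and $\eta_\infty(\rho)\le\eta_k(\rho)\le\eta_\infty(\rho)+1/k$.*

### 4.2 Randomized planning

Split each batch of quota $k$ into $k$ *slots* with the same menu, and assign one advised element to each. Slot $i$ has menu $P_i$ and advice $a_i$. We pick one element per slot. If the picks in a batch repeat, we fill its quota with arbitrary further elements. These can only increase $f$, and both the algorithms and the analysis ignore them.

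Let $S_i$ and $A_i$ be the picks and the advice of the first $i$ slots. Define
$$v_i=\max_{e\in P_i}f(e\mid S_{i-1}),\qquad \alpha_i=f(a_i\mid S_{i-1}\cup A_{i-1}),\qquad \pi_i=f(a_i\mid A_{i-1}).$$

For a target $\Delta\in[0,v_i]$, the rule $\mathrm{Mix}(\Delta)$ picks an element attaining $v_i$ with probability
$$y_i=\begin{cases}\dfrac{\gamma\Delta-\alpha_i}{v_i-\alpha_i}&\text{if }\alpha_i<\gamma\Delta,\\[2mm]0&\text{otherwise,}\end{cases}$$
and picks $a_i$ with the remaining probability.

**Theorem 4.** *Applying $\mathrm{Mix}(v_i)$ in every slot is $\rho$-robust and $(1-\eta_\infty(\rho))$-consistent on reactive inputs, for all quotas.*

Since $\eta_\infty(\rho)\ge\rho/4$, this loss is still linear in $\rho$. On oblivious inputs it becomes quadratic.

**Theorem 5.** *On oblivious inputs, there are efficient randomized $\rho$-robust algorithms that are*

1. *$(1-2\rho^2)$-consistent, for every $\rho\le1/2$;*
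2. *$\big(1-(1+O(\sqrt\rho))\,\rho^2/4\big)$-consistent, as $\rho\to0$.*

Part 1 mixes the advice with a threshold rule. Part 2 needs two further ideas.

First, $\sum_i v_i$ can greatly overestimate the optimum, and chasing it causes needless deviations. We cap the accumulated target using a *shadow set* $U$. This set is built by thresholding, as in streaming algorithms [BMKK14], and it may violate the quotas.

Second, we build each element of $U$ with a small probability. If the advice ends up worth about as much as $U$, our deviations were cheap relative to it. If it ends up worth less, the sample from $U$ repays the difference.

**Algorithm 2 (ShadowPlanning).** The parameters are $\kappa\in(0,1)$ and an integer $L\ge2$. Here $\kappa$ is chosen directly, and we set $\gamma=2\kappa-\kappa^2$ and $p=\kappa^2\frac{L+1}{L-1}$. We require $pL<1$. Start with $U=\emptyset$ and $B_0=0$. In slot $i$:

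1. Repeat at most $L$ times: find $e\in P_i$ maximizing $f(e\mid U)$; add it to $U$ if $f(e\mid U)>L\pi_i$, and stop otherwise. Let $D_i$ be the elements added and $U_i$ the resulting set.
2. Set $B_i=\min\{B_{i-1}+v_i,\ (1+1/L)f(U_i)\}$.
3. Pick one element. Each element of $D_i$ is picked with probability $p$. With the remaining probability $1-p|D_i|$, apply $\mathrm{Mix}(B_i-B_{i-1})$.

### 4.3 Matching lower bounds

All three results below use weighted coverage functions and allow unlimited computation. The first shows that Theorems 3 and 4 are exactly optimal.

**Proposition 6.** *Fix $k\ge1$ and $\rho\in(0,1/2]$. Consider instances with one type and all budgets in $\{0,k\}$. A deterministic $\rho$-robust, $(1-\eta)$-consistent algorithm has $\eta\ge\eta_k(\rho)$. A randomized one for reactive inputs has $\eta\ge\eta_\infty(\rho)$.*

The other two show that neither constant in Theorem 5 can be lowered.

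**Proposition 7.** *A randomized $\rho$-robust, $(1-\eta)$-consistent algorithm for oblivious inputs has $\eta\ge\rho^2/4$, even when $h=2$.*

**Theorem 8.** *For every $\delta>0$ there is $\varepsilon>0$ such that no randomized algorithm is both $(1/2-\varepsilon)$-robust and $(1/2+\delta)$-consistent on oblivious inputs.*

The difficulty in Theorem 8 is that an oblivious expert cannot see which cells the algorithm covered, and so cannot simply duplicate them later. We instead force the algorithm to cover almost all of a fixed region while it declines slightly inferior advice. This takes many phases, with the disadvantage of the advice growing sharply from one phase to the next.

## 5 Numerical illustration

The table evaluates our formulas for the smallest possible loss $\eta$. These are worst-case values; we ran no experiments on real data.

| $\rho$ | Deterministic, $k=1$ | Deterministic, $k=10$ | Large $k$, or randomized reactive | Randomized oblivious |
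|---|---|---|---|---|
| 0.05 | 0.050 | 0.034 | 0.013 | 0.0006 to 0.005 |
| 0.10 | 0.100 | 0.053 | 0.029 | 0.0025 to 0.020 |
| 0.25 | 0.250 | 0.113 | 0.092 | 0.016 to 0.092 |
| 0.40 | 0.400 | 0.235 | 0.211 | 0.040 to 0.211 |
| 0.50 | 0.500 | 0.500 | 0.500 | 0.500 |

## 6 Conclusion

Over several years, any worst-case guarantee puts part of the expert's value at risk. We determined this part exactly for deterministic algorithms and for reactive inputs. For randomized algorithms on oblivious inputs, the optimal loss divided by $\rho^2$ lies in $[1/4,2]$. It tends to $1/4$ as $\rho\to0$ and to $2$ as $\rho\to1/2$. We have not determined the oblivious curve between these two ends.

## A Deferred technical details for Section 4.1

**Lemma 9.** *If $y,\theta,\kappa\in[0,1]$ and $(1-y)(1-\theta)=(1-\kappa)^2$, then $y\theta\le\kappa^2$.*

*Proof.* Since $y+\theta\ge2\sqrt{y\theta}$, we have $(1-\kappa)^2\le(1-\sqrt{y\theta})^2$. ∎

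Call a step of Algorithm 1 a *deviation* if it increases $j$. A deviation adds an element of positive marginal gain. That element lies outside $R$, because $\theta_j\le1$. Hence each batch selects $k$ distinct elements. Deviations occur only while $\theta_j>0$, that is, while $j<\gamma k$.

**Lemma 10.** *Consider a batch with menu $P$ and quota $k$. Let $G$ be its total gain and $S'$ the selection at its end. Let $v=\max_{e\in P}f(e\mid S')$ and $\eta_k=\eta_k(\rho)$. Then*
$$kv\le G/\gamma\qquad\text{and}\qquad f(A\cap P\mid S')\le\frac{\eta_k}{1-\eta_k}\,G .$$

*Proof.* Let $j$ be the final number of deviations. The largest marginal gain in $P$ never increases during the batch, so it is always at least $v$.

For the first inequality, each deviation gains at least $v$. If $j=k$, then $G\ge kv\ge\gamma kv$. Otherwise, each remaining step has non-negative gain and uses a threshold of at least $\theta_j$, so it gains at least $\theta_jv$. Thus
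$$G\ge jv+(k-j)\theta_jv=\gamma kv .$$

The second inequality is trivial if $j=0$, so suppose $j\ge1$. At the end, $R$ has $j$ elements. Let $\alpha=\max_{e\in R}f(e\mid S')$, so that $f(A\cap P\mid S')\le j\alpha$.

The best remaining advised element had marginal gain at least $\alpha$ throughout the batch. Hence each of the $k-j$ non-deviations gains at least $\alpha$, and the last deviation gains at least $\alpha/\theta_{j-1}$. Earlier deviations gain at least as much as the last. Therefore
$$G+j\alpha\ \ge\ k\alpha+\frac{j\alpha}{\theta_{j-1}}\ =\ j\alpha\left(\frac kj+\frac1{\theta_{j-1}}\right)\ \ge\ \frac{j\alpha}{\eta_k},$$
where the last step uses $j-1<\gamma k$. Rearranging gives the claim. ∎

*Proof of Theorem 3.* The evaluation count is immediate. Let $\eta=\max_k\eta_k(\rho)$. The batch gains sum to $f(S)$. Summing Lemma 10 over batches and using submodularity,
$$f(\mathrm{OPT})\le f(S)+\frac{f(S)}\gamma=\frac{f(S)}\rho,\qquad f(A)\le f(S)+\frac{\eta}{1-\eta}f(S)=\frac{f(S)}{1-\eta}.$$

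Clearly $\eta_1=(1+1/\gamma)^{-1}=\rho$. For general $k$, let $\varphi(y,\theta)=y\theta/(y+\theta)$, so that $\eta_k=\max_j\varphi(\frac{j+1}k,\theta_j)$. The function $\varphi$ is non-decreasing in both arguments, is $1$-Lipschitz in $y$, and is at most $\sqrt{y\theta}/2$. Also,
$$(1-j/k)(1-\theta_j)=1-\gamma=(1-\kappa)^2 .$$
Lemma 9 gives $\varphi(j/k,\theta_j)\le\kappa/2$, and hence $\eta_k\le\kappa/2+1/k$.

Conversely, take $j=\lceil\kappa k\rceil-1$. Then $j/k<\kappa\le\gamma$, so $\theta_j\ge\kappa$. Since $(j+1)/k\ge\kappa$, we get $\eta_k\ge\varphi(\kappa,\kappa)=\kappa/2$. ∎

## B Deferred technical details for Section 4.2

Let $e_i$ be the pick in slot $i$. Assign the elements of $\mathrm{OPT}$ to slots, one element $o_i\in P_i$ to each. By submodularity, $\alpha_i\le f(a_i\mid S_{i-1})\le v_i$ and $\alpha_i\le\pi_i$. Also $\sum_i\pi_i=f(A)$.

Every run of every algorithm satisfies
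$$f(\mathrm{OPT})\le f(S)+\sum_iv_i,\tag{1}$$
$$f(S\cup A)-f(S)=\sum_if(a_i\mid S\cup A_{i-1})\le\sum_{i:\,e_i\ne a_i}\alpha_i.\tag{2}$$

**Lemma 11.** *For $\Delta\in[0,v_i]$, the rule $\mathrm{Mix}(\Delta)$ is well defined, has expected gain at least $\gamma\Delta$, and satisfies $y_i\alpha_i\le\kappa^2\Delta$.*

*Proof.* This is clear if $\alpha_i\ge\gamma\Delta$. Otherwise $\alpha_i<\gamma\Delta\le\Delta\le v_i$, so $y_i\in(0,1]$. The expected gain is at least $y_iv_i+(1-y_i)\alpha_i=\gamma\Delta$.

Put $\theta=\alpha_i/\Delta$ and $y=(\gamma-\theta)/(1-\theta)$. Then $y_i\le y$ and $(1-y)(1-\theta)=(1-\kappa)^2$. Lemma 9 gives $y_i\alpha_i\le y\theta\Delta\le\kappa^2\Delta$. ∎

*Proof of Theorem 4.* Apply Lemma 11 conditionally on the history before each slot, which is valid for reactive inputs. Summing gives $\mathbb Ef(S)\ge\gamma\,\mathbb E\sum_iv_i$. With (1), this proves robustness. By (2),
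$$\mathbb Ef(A)\le\mathbb Ef(S)+\kappa^2\,\mathbb E\sum_iv_i\le\Big(1+\frac{\kappa^2}\gamma\Big)\mathbb Ef(S)=\frac{\mathbb Ef(S)}{1-\kappa/2}.\qquad∎$$

*Proof of Theorem 5, part 1.* Consider the deterministic rule that picks $a_i$ if $\alpha_i\ge\gamma v_i$, and otherwise picks an element attaining $v_i$. Let $S$ be its output.

Let $X$ be the sum of $\alpha_i$ over slots of the first kind, and $Y$ the sum of $v_i$ over the others. Then $X+Y\le f(S)$ and $X\le f(A)$. By (1),
$$f(\mathrm{OPT})\le f(S)+\frac X\gamma+Y\le2f(S)+\Big(\frac1\rho-2\Big)f(A).$$
By (2), $f(A)\le f(S)+\gamma Y\le f(S)/(1-\rho)$.

Run this rule with probability $2\rho$, and otherwise follow the advice throughout. The input is the same in both cases, so the expected value is $2\rho f(S)+(1-2\rho)f(A)$. By the two bounds above, this is at least $\rho f(\mathrm{OPT})$ and at least $(1-2\rho^2)f(A)$. ∎

**Lemma 12.** *On oblivious inputs, Algorithm 2 satisfies $\mathbb Ef(S)\ge(1-p)f(A)$ and*
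$$f(\mathrm{OPT})\le\left(1+\frac1{(1-pL)\gamma}+\frac L{1-p}\right)\mathbb Ef(S).$$

*Proof.* The sets $A$, $D_i$ and $U$ depend only on the input, so they are not random. The sets $D_i$ are disjoint. Since $B_{i-1}\le(1+1/L)f(U_{i-1})$, the target $\Delta_i=B_i-B_{i-1}$ lies in $[0,v_i]$. Let $B=\sum_i\Delta_i$, so that $B\le(1+1/L)f(U)$.

**Consistency.** Let $I\subseteq S$ consist of the elements drawn directly from the sets $D_i$ in step 3. Each element of $U$ lies in $I$ with probability $p$.

We use a standard sampling argument (cf. [FMV11]). Order $U$ as $u_1,u_2,\dots$. By submodularity,
$$f(I\mid A)\ge\sum_{j:\,u_j\in I}f(u_j\mid A\cup\{u_1,\dots,u_{j-1}\}).$$
Taking expectations gives $\mathbb Ef(I\mid A)\ge p\,f(U\mid A)$. Hence
$$\mathbb Ef(S\cup A)\ge(1-p)f(A)+p\,f(U).\tag{3}$$

Given the history, slot $i$ contributes at most $p|D_i|\pi_i+\kappa^2\Delta_i$ in expectation to the right side of (2), by Lemma 11. Each element of $D_i$ increased $f(U)$ by more than $L\pi_i$, so $\sum_i|D_i|\pi_i\le f(U)/L$. Therefore
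$$\mathbb E[f(S\cup A)-f(S)]\le\Big(\frac pL+\kappa^2\frac{L+1}L\Big)f(U)=p\,f(U).$$
Subtracting this from (3) gives $\mathbb Ef(S)\ge(1-p)f(A)$.

**Robustness.** Step 1 ends either because all marginal gains are at most $L\pi_i$, or after $L$ greedy additions. In both cases,
$$f(o_i\mid U_i)\le L\pi_i+\frac{f(U_i)-f(U_{i-1})}L .$$
Writing $O_i=\{o_1,\dots,o_i\}$ and summing, we obtain
$$f(O_i)\le(1+1/L)f(U_i)+Lf(A_i).\tag{4}$$

We claim that $f(O_i\mid S_i)\le B_i+Lf(A_i)$ for all $i$. This is trivial for $i=0$. If $B_i=B_{i-1}+v_i$, it follows by induction from $f(O_i\mid S_i)\le f(O_{i-1}\mid S_{i-1})+v_i$. Otherwise $B_i=(1+1/L)f(U_i)$, and it follows from (4).

Thus $f(\mathrm{OPT})\le f(S)+B+Lf(A)$ on every run. Each slot applies Mix with probability at least $1-pL$, so Lemma 11 gives $\mathbb Ef(S)\ge(1-pL)\gamma\,\mathbb EB$. Combining this with $f(A)\le\mathbb Ef(S)/(1-p)$ completes the proof. ∎

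*Proof of Theorem 5, part 2.* Take $L=\lceil\rho^{-1/2}\rceil$ and $\kappa=\frac\rho2(1+2\sqrt\rho)$. Then $p=(1+O(\sqrt\rho))\rho^2/4$ and $pL=O(\rho^{3/2})$. The factor in Lemma 12 equals
$$\frac1\rho-\frac2{\sqrt\rho}+\frac1{\sqrt\rho}+O(1),$$
which is at most $1/\rho$ for small $\rho$. Slot $i$ uses $O(L|P_i|)$ evaluations of $f$. ∎

## C Deferred technical details for Section 4.3

*Proof of Proposition 6.* Take $k$ light cells of weight $\theta\in(0,1)$ and $2k$ heavy cells of weight $1$. Year 1 offers one site for each cell and has budget $k$. Its advice is the light sites.

Each cell also has its own later year, which offers $k$ sites covering only that cell. That year has budget $k$ if the algorithm covered the cell in year 1, and budget $0$ otherwise. The advice in those years is forced.

If the algorithm takes $j$ heavy cells in year 1, then
$$f(S)=j+(k-j)\theta,\qquad f(A)=j+k\theta,\qquad f(\mathrm{OPT})\ge f(S)+k .$$
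The last bound comes from taking $k$ other heavy cells in year 1. Robustness therefore requires $\mathbb Ef(S)\ge\gamma k$.

For a deterministic algorithm, let $j^*$ attain the maximum defining $\eta_k$, and take $\theta<\theta_{j^*}$. Every $j\le j^*$ has $j+(k-j)\theta<j+(k-j)\theta_j=\gamma k$. So the algorithm takes $j\ge j^*+1$, and
$$\eta\ge\frac{j\theta}{j+k\theta}\ge\Big(\frac k{j^*+1}+\frac1\theta\Big)^{-1}.$$
Letting $\theta\uparrow\theta_{j^*}$ gives $\eta\ge\eta_k$.

For a randomized algorithm, let $y=\mathbb Ej/k$ and take $\theta<\kappa$. Robustness gives $(1-y)(1-\theta)\le(1-\kappa)^2$, so $y\ge\kappa$. Then $\eta\ge y\theta/(y+\theta)\ge\kappa\theta/(\kappa+\theta)$. Letting $\theta\uparrow\kappa$ gives $\eta\ge\kappa/2$. ∎

*Proof of Proposition 7.* Use Example 2 with $\theta=\rho/2$. Let $y$ be the probability of building at the larger village in year 1. The input with $b^{(2)}=0$ forces $y+(1-y)\theta\ge2\theta$, so $y\ge\theta/(1-\theta)$. The input with $b^{(2)}=1$ then gives
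$$\eta\ge\frac{y\theta}{1+\theta}\ge\frac{\theta^2}{1-\theta^2}\ge\frac{\rho^2}4.\qquad∎$$

*Proof of Theorem 8.* Fix an integer $K\ge1$ and a small $\varepsilon>0$. Suppose the algorithm is $(1/2-\varepsilon)$-robust. Let $m=\lceil1/\varepsilon\rceil\ge3$ and $d=m^2$, so that $(1-1/m)^d\le\varepsilon$. For $j\in[K]$ and $s\in[d]$, define
$$\delta_j=\Big(12\varepsilon+3\sum_{i<j}\delta_i\Big)^{1/2},\qquad \bar z_j=2^{1-j},\qquad w_{j,s}=\frac{\bar z_j}m\Big(1-\frac2m\Big)^{s-1}.$$
For fixed $K$, every $\delta_j$ tends to $0$ with $\varepsilon$, so we may assume $\delta_j<1$.

**Encoding by budgets.** We describe a finite tree of menus, from each of which one site is chosen. It becomes a one-type MOPGP instance by making each node a year, with ancestors before descendants. An input gives budget $1$ to the years on one root-to-leaf path and budget $0$ to all others.

At a node, the past budgets reveal only the path to that node. We draw paths at random, independently of the algorithm's coins. Both guarantees hold for each path, and hence on average.

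**Cells.** The universe is $\Omega=(\{0\}\cup([K]\times[d]))\times[m]^{(K+1)d}$. The first component of a cell is its *label*. The remaining coordinates form $K+1$ blocks of $d$ each.

The cells with label $0$ form a region $Z$ of mass $1$. Those with label $(j,s)$ form a region $C_{j,s}$ of mass $(1-\delta_j)w_{j,s}$. Mass is uniform within each region. We write $\mu$ for mass, identify a selection with the cells it covers, and let $f$ be the covered mass.

Let $c_j=\sum_s\mu(C_{j,s})$. Since $2^{-j}(1-\varepsilon)\le\sum_sw_{j,s}\le2^{-j}$, the total mass $M=\mu(\Omega)$ is at most $2$, and
$$\sum_{i<j}c_i\ge1-2^{1-j}-\varepsilon-\sum_{i<j}\delta_i\qquad\text{for }j\le K+1.\tag{5}$$

**Sweeps.** A *sweep* of a set $Y$ uses a block of coordinates on which neither $Y$ nor any earlier site depends. It starts from $Y_1=Y$ and has $d$ steps.

At step $s$, the menu contains the $m$ slices of $Y_s$ determined by the $s$-th coordinate of the block. It may also contain one of the regions $C_{j,s}$, provided that region is disjoint from $Y$. After the algorithm chooses, a uniformly random slice is *dropped*, and the other slices form $Y_{s+1}$. The dropped slices are a feasible choice for the sweep, and they cover at least a $1-\varepsilon$ fraction of $Y$.

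Let $u_s$ be the uncovered mass of $Y_s$ before step $s$. The current coordinate has not been used before, so every slice has uncovered mass exactly $u_s/m$. Define three sums of $u_s/m$:

- $T$ is the sum over all steps.
- $G$ is the sum over the steps where the algorithm takes a slice. This is its gain inside $Y$.
- $H$ is the sum over the steps where it takes the slice that is then dropped.

Since $u_s\le\mu(Y)(1-1/m)^{s-1}$, we have $T\le\mu(Y)$. Hence $\mathbb EH\le\mathbb ET/m\le\varepsilon\,\mathbb E\mu(Y)$.

A dropped slice is disjoint from all later sites of the sweep. So when the sweep ends, the dropped slices have uncovered mass exactly $T-H$. It follows that $u_1\ge G+T-H\ge2G-H$, that is,
$$G\le(u_1+H)/2.\tag{6}$$

**The inputs.** *Phase* $j\in[K]$ is a sweep of $Z$ using block $j$. At step $s$ it also offers $C_{j,s}$, which is the advice. The *main input* runs all $K$ phases and ends with a single advised site covering $Z$.

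At the end of phase $j$, let $O_j$ be the feasible selection consisting of the advice from earlier phases and the dropped slices from phase $j$. *Test input $j$* runs phases $1,\dots,j$ and then sweeps $\Omega\setminus O_j$, using block $K+1$ and advising the first slice at each step. The algorithm behaves identically on this input and on the main input through phase $j$.

**What robustness forces.** Let $\hat S_j$ be the algorithm's selection after phase $j$. On test input $j$, the optimum is at least $(1-\varepsilon)M$. The last sweep starts with $u_1=M-\mu(\hat S_j)-\mu(O_j\setminus\hat S_j)$ and has $\mathbb EH\le2\varepsilon$. By (6) and robustness,
$$\frac M2-3\varepsilon\le\Big(\frac12-\varepsilon\Big)(1-\varepsilon)M\le\frac{M+\mathbb E[\mu(\hat S_j)-\mu(O_j\setminus\hat S_j)]+2\varepsilon}2 .$$
Therefore
$$\mathbb E[\mu(O_j\setminus\hat S_j)-\mu(\hat S_j)]\le8\varepsilon.\tag{7}$$

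**The algorithm takes little advice.** Let $T_j,G_j,H_j$ be the three sums for phase $j$, so $\mathbb EH_j\le\varepsilon$. Let $X_j$ be the mass of advised regions that the algorithm takes in that phase. Let $z_j$ be the uncovered mass of $Z$ when the phase begins.

We have $z_1=1$, and (6) gives $z_{j+1}\ge(z_j-H_j)/2$. By induction,
$$\mathbb E(\bar z_j-z_j)_+\le\varepsilon.\tag{8}$$

The two quantities in (7) are
$$\mu(O_j\setminus\hat S_j)=\sum_{i<j}(c_i-X_i)+T_j-H_j,\qquad \mu(\hat S_j)=1-z_j+G_j+\sum_{i\le j}X_i .$$
Substituting them into (7) and using (5) and (8), we get
$$\mathbb E[T_j-G_j-X_j]\le11\varepsilon+\sum_{i<j}(\delta_i+2\,\mathbb EX_i).\tag{9}$$

We now bound the left side from below. Each step drops one slice and covers at most one other, so $u_s\ge z_j(1-2/m)^{s-1}$ in phase $j$. Equivalently, $u_s/m\ge(z_j/\bar z_j)\,w_{j,s}$.

Let $W\le\bar z_j$ be the sum of $w_{j,s}$ over the steps where the algorithm takes the advice. Then $X_j=(1-\delta_j)W$, while
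$$T_j-G_j\ge\frac{z_j}{\bar z_j}W\ge W-(\bar z_j-z_j)_+ .$$
Hence $T_j-G_j-X_j\ge\delta_jX_j-(\bar z_j-z_j)_+$. With (8) and (9), this gives
$$\delta_j\,\mathbb EX_j\le12\varepsilon+\sum_{i<j}(\delta_i+2\,\mathbb EX_i).$$
By induction and the definition of $\delta_j$, we conclude that $\mathbb EX_j\le\delta_j$ for every $j$.

**Conclusion.** Let $D=\sum_{j\le K}\delta_j$. On the main input, $\mathbb Ef(S)\le1+D$. By (5), $f(A)\ge2-2^{-K}-\varepsilon-D$. The consistency is therefore at most
$$\frac{1+D}{2-2^{-K}-\varepsilon-D}.$$
Choosing first $K$ large and then $\varepsilon$ small makes this less than $1/2+\delta$. ∎
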